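# On the Well-Posedness of Personalization Constraints in Meta Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Personalized meta reinforcement learning (pMeta-RL) ties the Q-table of each task to a meta Q-table through a constraint function. The framework permits any differentiable constraint, but its analysis covers only the squared $\ell_2$ distance. This paper asks which constraints are *well posed*, meaning that the coupled Bellman equations have exactly one solution for every family of tasks. For quadratic constraints on three or more entries, we give a complete answer. The constraint must combine the variance and the squared mean of the difference between the tables, under one distribution on state-action pairs, with weights that obey one explicit inequality. We obtain the corresponding structure theorem for smooth, strongly convex constraints. We also prove that no convex symmetric constraint involving two or more states is both well posed and indifferent to reward shaping. Finally, for quadratic constraints that act state by state, we find the two exact discount factors at which uniqueness and existence are lost.

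## I. Introduction

A common way to learn several related tasks is to keep one model per task and penalize its distance from a shared model. In convex supervised learning, the choice of distance is a modelling decision. If the task losses are strongly convex, no convex penalty can create a second set of optimal personalized models.

Wang et al. [1] brought this idea to value-based reinforcement learning (RL). Their pMeta-RL algorithm adds the gradient of a constraint function to the Q-learning update of each task, and moves a meta Q-table toward the personalized tables. Their Definition 1 leaves the constraint open, while their proofs use the squared $\ell_2$ distance.

There are good reasons to want another constraint. Tasks may agree about which actions are good and disagree about the values of states, which suggests penalizing differences of advantages. One may want the difference between two tables to vary smoothly across states. Moreover, the deep algorithm of [1] penalizes critic parameters, which induces a different distance between tables even for a linear critic.

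Because the Q-learning update is not the gradient of an objective, convexity of the constraint no longer settles what the algorithm computes. We therefore ask: **for which constraints are the personalized Q-tables uniquely determined by the tasks?**

### A. Main Contributions

First, we classify the well-posed quadratic constraints (Theorem 1). They have the form $\alpha\operatorname{Var}_m(z)+\beta(\mathbb E_m z)^2$, where $z$ is the difference between the tables. We find the exact range of $\alpha/\beta$, which ends near $2$ for large tables. The classification also determines which fully expressive linear critics can be personalized in parameter space (Corollary 1).

Second, we treat nonquadratic constraints. A smooth, strongly convex, well-posed constraint can couple different entries only through one global scalar (Theorem 2). A constraint that acts state by state is well posed exactly when it acts entry by entry (Theorem 3).

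Finally, we show that well-posedness is incompatible with invariance under potential-based reward shaping (Theorem 4), and we give sharp discount thresholds for uniqueness and existence (Theorem 5). For the advantage constraint, these can be arbitrarily close to $1/3$ and $1/2$.

## II. Related Works

### A. Personalized and Federated Reinforcement Learning

Proximal personalization was developed for supervised learning in [2], [3]. For Q-tables, [1] shows that the $\ell_2$ personalized backup is a contraction when the meta table is frozen, and then studies the meta update. Averaging Q-tables across different environments is analyzed in [4]. Later guarantees concern shared representations [5], meta-policy gradients [6] and linear stochastic approximation [7]. Each work analyzes a particular sharing mechanism. To our knowledge, the admissible constraints have not been characterized.

### B. Fixed Points of Modified Bellman Equations

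Value iteration converges when composed with a map that is nonexpansive in the maximum norm [8]. Under general linear approximation it may have no fixed point [9], and ridge regularization can itself cause off-policy divergence [10]. Lim and Lee [11] give sufficient conditions, based on diagonal dominance or the maximum norm, for projected and regularized Bellman equations to have a unique solution. These are the closest results to ours. Our setting has no approximation error, and Theorem 1 is both necessary and sufficient. It includes constraints whose sharing step expands the maximum norm.

Some of our tools are classical. The contraction arguments follow [8]. Lemma 1 is in the spirit of the Oettli–Prager criterion for uncertain linear systems [12]. Examining signs at an extremal entry is the usual discrete maximum principle.

## III. Problem Formulation

### A. Preliminaries

The tasks share a finite state set $\mathcal S$, a finite action set $\mathcal A$ with $|\mathcal A|\ge2$, and a discount factor $\gamma\in(0,1)$. Elements $u,v,l$ of $\mathcal X=\mathcal S\times\mathcal A$ are called *entries*. We write $e_u$ for a coordinate vector and $\mathbf 1$ for the all-ones vector. Vector inequalities hold entrywise, and a bar denotes an average over tasks.

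Task $i\in\{1,\dots,N\}$ has rewards $r_i\in\mathbb R^{\mathcal X}$ and transition probabilities $P_i(\cdot\mid v)$ of total mass at most one. The missing mass is the probability that the episode ends. Thus both episodic and continuing tasks are allowed, and our counterexamples may be episodic. The Bellman operator is
$$T_iQ_i=r_i+\gamma P_iV_i,\qquad V_i(s)=\max_aQ_i(s,a).$$

### B. Towards General Personalization Constraints

**Assumption 1.** The constraint between a personalized table $Q_i$ and the meta table $Q$ is $\varphi(Q_i-Q)$, where $\varphi:\mathbb R^{\mathcal X}\to\mathbb R$ is convex, differentiable and even.

This assumption is in force throughout. The map $g=\frac12\nabla\varphi$ is then continuous and odd. Let $\lambda>0$ be the personalization weight.

**Definition 1 (Equilibrium).** A tuple $(Q_1,\dots,Q_N)$ is an *equilibrium* if, for some meta table $Q$,
$$T_iQ_i-Q_i=\lambda g(Q_i-Q)\quad\text{for all }i,\tag{1}$$
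$$\sum_i g(Q_i-Q)=0.\tag{2}$$

Equation (1) says that the personalized update of [1] is stationary, with the penalty taken in the descent direction as in the appendix of that paper. Equation (2) says that the meta update is stationary when aggregation follows each auxiliary step. Equilibria are also the fixed points of the *personalized value iteration*
$$(Q_1^+,\dots,Q_N^+,Q^+)\in\arg\min\sum_i\Big[\tfrac12\|Q_i^+-T_iQ_i\|_2^2+\tfrac\lambda2\varphi(Q_i^+-Q^+)\Big].\tag{3}$$

**Definition 2 (Well-posed constraint).** A constraint is *well posed* if there is exactly one equilibrium for every $N$, $\lambda$, $\gamma$ and family of tasks.

We call $\varphi$ *entrywise* if $\varphi(z)=\sum_vf_v(z_v)$, and *statewise* if $\varphi(z)=\sum_s\varphi_s(z(s,\cdot))$.

## IV. Theoretical Analysis

All theorems are proved in the Appendix.

### A. Classification of Constraints

For a probability vector $m$ on $\mathcal X$, let $\mathbb E_mz=\sum_vm_vz_v$ and $\operatorname{Var}_m(z)=\mathbb E_m(z-\mathbb E_mz)^2$.

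**Theorem 1.** *Let $\varphi(z)=z^\top Mz$, where $M$ is symmetric positive semidefinite with at least three nonzero rows. Then $\varphi$ is well posed if and only if there are a probability vector $m$ and numbers $\alpha,\beta\ge0$ such that*
$$\varphi(z)=\alpha\operatorname{Var}_m(z)+\beta(\mathbb E_mz)^2\tag{4}$$
*and*
$$(\alpha-\beta)(1-m_u-m_l)\le\beta\quad\text{for all distinct }u,l\in\operatorname{supp}m.\tag{5}$$
*Otherwise, for some $\lambda$ and $\gamma$, a family of two tasks has two equilibria with different greedy policies.*

**Remark 1.** The weighted $\ell_2$ constraints are the case $\alpha=\beta$. The weight on the mean may be increased without limit. For uniform $m$ on $n$ entries, the weight on the variance must satisfy $\alpha\le(2+\frac2{n-2})\beta$.

Freezing the meta table hides these restrictions. Consider $\|z\|_2^2+\sum_{u\sim v}(z_u-z_v)^2$ for a graph on $\mathcal X$. With $Q$ fixed, the maximum principle gives uniqueness in (1). Yet if the graph is neither empty nor complete, this constraint is not of the form (4), and uniqueness fails once $Q$ is learned.

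Next we allow nonquadratic constraints.

**Theorem 2.** *Let $|\mathcal X|\ge3$. Let $\varphi$ be $C^2$ with Hessian bounded between two positive multiples of the identity, so that $g$ is a diffeomorphism.*

*(a) If $\varphi$ is well posed, there are $C^1$ scalar functions $h$ and $\psi_v$, with $\inf\psi_v'>0$, such that*
$$g^{-1}(y)_v=\psi_v(y_v)+h(\mathbf 1^\top y).\tag{6}$$
*With $\omega_v=1/\inf\psi_v'$ and $c^\pm=\sup\max\{\pm h',0\}$, they satisfy*
$$c^+\sum_{v\ne u,l}\omega_v\le1\quad\text{for all }u\ne l.\tag{7}$$

*(b) Conversely, a constraint of this form is well posed if*
$$c^+\sum_{v\ne u,l}\omega_v+c^-\sum_v\omega_v\le1\quad\text{for all }u\ne l.\tag{8}$$

**Remark 2.** Entrywise constraints correspond to $h=0$. When $h$ is nondecreasing, (7) and (8) coincide and the characterization is exact. When $h$ decreases somewhere, convexity already forces $c^-\sum_{v\ne u}\omega_v\le1$ for every $u$. In that case we have not determined the exact admissible size of $h$, except for quadratics.

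For statewise constraints, no additional smoothness or strong convexity is needed.

**Theorem 3.** *Let $\varphi$ be statewise, with at least two nonconstant terms $\varphi_s$. If $\varphi$ is entrywise, it is well posed, and (3) is a $\gamma$-contraction of the personalized tables in the maximum norm. Otherwise, for every $\lambda$ and all $\gamma$ close enough to one, some family of two tasks has more than one equilibrium.*

### B. Reward Shaping and Discount Thresholds

Shaping task $i$ by a potential $\Phi_i:\mathcal S\to\mathbb R$ replaces $r_i$ by $r_i+\gamma P_i\Phi_i-\Phi_i$. This leaves its optimal actions unchanged [13]. One would like it to leave the personalized policies unchanged too.

**Theorem 4.** *Let $\varphi$ depend on the entries of at least two states, and fix $\lambda>0$. For all $\gamma$ close enough to one, the following cannot both hold:*

1. *every family of two tasks has exactly one equilibrium;*
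2. *shaping the two tasks, each by its own potential, never changes the sets of greedy actions at equilibrium.*

The failures above need not require $\gamma$ to be very close to one. Let $\varphi(z)=\sum_sz(s,\cdot)^\top M_0\,z(s,\cdot)$ with $M_0$ symmetric positive semidefinite. Fix $N\ge2$ and $\lambda$, and define
$$R=(I+\lambda M_0)^{-1},\qquad \chi=\Big(1-\frac1N\Big)\max_a\sum_{b\ne a}|R_{ab}|.\tag{9}$$

**Theorem 5.** *Consider all families of $N$ tasks on all finite state spaces.*

*(a) Every family has exactly one equilibrium if and only if $\gamma(1+2\chi)<1$. In that case (3) converges geometrically with this factor.*

*(b) Every family has at least one equilibrium if and only if $\gamma(1+\chi)<1$. Otherwise there is a family with $N$ states on which (3) diverges from every initialization.*

### C. Personalization in Parameter Space

Consider linear critics $Q_i=F\theta_i$, where $F$ has full row rank, so that every table is representable. With Q-learning targets, equal weights on the entries and the penalty $\|\theta_i-\vartheta\|_2^2$, the stationarity equations are
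$$F^\top(T_iQ_i-Q_i)=\lambda(\theta_i-\vartheta),\qquad\vartheta=\bar\theta.$$
Let $K=FF^\top$ be the Gram matrix of the features. Multiplying by $F$ gives (1)–(2) for $\varphi(z)=z^\top K^{-1}z$. Conversely, any equilibrium lifts to parameters by choosing $F\vartheta=Q$ and $\theta_i=\vartheta+F^\top K^{-1}(Q_i-Q)$.

**Corollary 1.** *For $|\mathcal X|\ge3$, this scheme is well posed if and only if all off-diagonal entries of $K$ equal one number $c$, every $K_{vv}>c$, and*
$$c\sum_{v\ne u,l}(K_{vv}-c)^{-1}\le1\quad\text{for all }u\ne l.$$
*If two off-diagonal entries differ, uniqueness fails for every $\lambda$ once $\gamma$ is close enough to one.*

For example, with two or more states, a critic that adds a per-state value parameter to a table of advantage parameters is not well posed.

## V. Worked Examples

### A. A Bias Term: A Warm-Up

A table with one added bias parameter has $K=I+\mathbf 1\mathbf 1^\top$. By Corollary 1, it is well posed on three entries and not on four.

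To see the failure, take one state, four actions, $\lambda=0.4$ and $\gamma=0.99$. Let the probabilities of continuing be $(3.26,0.06,3.2,3.2)/3.267$ in task 1 and $(0.06,3.26,3.2,3.2)/3.267$ in task 2. Use (1) to choose the rewards so that $Q_1=0$, $Q_2=(0,4,0,0)$ is an equilibrium. Then
$$Q_1'=(3.3,0.1,2.8,2.8),\qquad Q_2'=(-0.1,0.7,-2.8,-2.8)$$
is another. Indeed, the state values change by $\pm3.3$, and the vectors $g(Q_i-\bar Q)$ change by $\pm(-0.1,-0.1,1,1)$.

### B. Shaping under the $\ell_2$ Constraint

Take two copies of the following task. At state $s$, action 1 pays $1$ and ends the episode, while action 2 pays $0$ and leads to $s'$. At $s'$, every action pays $0$ and ends the episode.

Shape the copies by potentials equal to $\pm t$ at $s'$ and zero at $s$. The equilibrium has $Q_1(s,1)=1$ and $Q_1(s,2)=\gamma\lambda t/(1+\lambda)^2$. For large $t$, the first personalized policy takes an action that is strictly suboptimal in both tasks.

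### C. Sharing Advantages

The natural repair is $M_0=I-\mathbf 1\mathbf 1^\top/|\mathcal A|$, which ignores functions of the state. It has
$$\chi=\Big(1-\frac1N\Big)\Big(1-\frac1{|\mathcal A|}\Big)\frac{\lambda}{1+\lambda}.$$
The CartPole experiment of [1] uses $N=5$, $|\mathcal A|=2$, $\lambda=20$ and $\gamma=0.99$. For these values of $N$, $|\mathcal A|$ and $\lambda$, the advantage constraint loses uniqueness at $\gamma=21/37\approx0.57$ and existence at $\gamma=21/29\approx0.72$. These are worst-case thresholds over tasks, and make no claim about CartPole itself.

## VI. Conclusions

Bootstrapping leaves little freedom in the choice of a personalization constraint. Among the quadratic and smooth strongly convex constraints studied here, a guarantee for all tasks requires the entries to be treated separately, apart from one global term. Removing the sensitivity to reward shaping destroys the guarantee. Two questions remain: the exact constant in Remark 2, and which algorithms converge for the well-posed constraints that are not entrywise.

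## Appendix: Proof of Main Theorems

### A. Some Useful Results

**Proposition 1 (Gordan's alternative).** *If no $z$ satisfies $f_j^\top z>0$ for all $j=1,\dots,k$, then a nontrivial nonnegative combination of the $f_j$ is zero.*

**Proposition 2 (Brouwer).** *A continuous self-map of a compact box has a fixed point. A continuous injective map $\mathbb R^n\to\mathbb R^n$ has open image.*

**Proposition 3 (Sherman–Morrison).** *If $m>0$ and $\alpha,\beta>0$, the matrix of (4) has inverse $D+c\mathbf 1\mathbf 1^\top$, where $D$ is diagonal, $D_v=1/(\alpha m_v)$ and $c=1/\beta-1/\alpha$. For any positive diagonal $D$, the matrix $D+c\mathbf 1\mathbf 1^\top$ is positive definite exactly when $1+c\sum_vD_v^{-1}>0$, and it then arises in this way.*

In these variables, (5) reads $c\sum_{v\ne u,l}D_v^{-1}\le1$.

### B. Some Important Lemmas

Given two configurations $(Q_i,Q)$ and $(Q_i',Q')$ that satisfy (2), write
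$$x_i=Q_i'-Q_i,\quad w=Q'-Q,\quad d_i=V_i'-V_i,\quad y_i=g(Q_i'-Q')-g(Q_i-Q).$$
Then $\sum_iy_i=0$.

**Lemma 1.** *Both configurations satisfy (1) for some task family if and only if, for each $i$, every entry of $x_i+\lambda y_i$ lies in the convex hull of $0$ and the numbers $\gamma d_i(s)$. In that case*
$$\gamma\min\{0,\min x_i\}\le x_i+\lambda y_i\le\gamma\max\{0,\max x_i\}.\tag{10}$$

**Lemma 2.** *Fix $\lambda$, vectors $z,z'$ and entries $u\ne l$. Put $\zeta=z'-z$ and $y=g(z')-g(z)$. For all $\gamma$ close enough to one, some family of two tasks has two equilibria if either condition holds:*

*(a) $y_u<0<y_l$ and $\lambda\max\{-y_u,y_l\}<\zeta_u-\zeta_l$. If $u,l$ belong to the same state, we also require $z_u\ge z_l$.*

*(b) $2\zeta=p+q$, where $0\le p+\lambda y<p_u$ and $0\le q+\lambda y<q_l$. If $u,l$ belong to the same state, we also require $2(z_u-z_l)\ge q_l-q_u$.*

We say that a matrix $M$ has an *obstruction* if there are $\zeta$, $y=M\zeta$ and $u\ne l$ satisfying one of the following:

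- **(A)** $y_u<0<y_l$ and $\zeta_u>\zeta_l$.
- **(B)** $y_u,y_l<0$, and $0<\zeta_v<\zeta_u+\zeta_l$ for all $v$.

**Lemma 3.** *If $\varphi$ is $C^2$ and the Jacobian of $g$ has an obstruction at some point, then for some $\lambda$ and $\gamma$ a family of two tasks has two equilibria.*

**Lemma 4.** *Let $M\succeq0$ have no obstruction, and let the set $\mathcal X_0$ of its nonzero rows have at least three elements. Then, on $\mathcal X_0$, one of the following holds:*

- *$M=\beta mm^\top$ for a positive probability vector $m$;*
- *$M^{-1}=D+c\mathbf 1\mathbf 1^\top$, with $D$ positive diagonal and $c\sum_{v\ne u,l}D_v^{-1}\le1$ for all $u\ne l$.*

**Lemma 5.** *Let $\mathcal X_0\subseteq\mathcal X$ have at least two elements, and let $\omega_v>0$ and $c^\pm\ge0$ satisfy (8) on $\mathcal X_0$. Suppose that $x_i,y_i$ satisfy (10), that $\sum_iy_i=0$, and that each $y_i$ vanishes outside $\mathcal X_0$. Suppose also that, on $\mathcal X_0$,*
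$$x_i=w+K_iy_i,\qquad K_i=D_i+c_i\mathbf 1\mathbf 1^\top\succ0,$$
*where $D_i$ is diagonal, $D_{i,v}\ge1/\omega_v$ and $-c^-\le c_i\le c^+$. Then all $x_i$ and $y_i$ are zero.*

### C. Proof of Theorem 1 and Corollary 1

For a quadratic constraint, (2) says $MQ=M\bar Q$. We may therefore take $Q=\bar Q$, and $y_i=M(x_i-\bar x)$ depends only on the increments.

*Necessity.* If (4)–(5) fail, Lemma 4 and Proposition 3 show that $M$ has an obstruction. Lemma 3 then gives two equilibria.

In both constructions used for that lemma, $x_1$ has its unique maximum at $u$, and $0\le x_1+\lambda y_1<x_1(u)$. Replace $Q_1$ by $-\epsilon e_u$, keeping $Q_2$ and both increments. For small $\epsilon>0$, we have $d_1=x_1(u)-\epsilon$ at the state of $u$, so Lemma 1 still applies for $\gamma$ near one. The action of $u$ is not greedy for $Q_1$, and it is the only greedy action for $Q_1'$ at that state.

*Uniqueness.* Assume (4)–(5). Since $m$ has at least three positive entries and $M\neq0$, (5) forces $\beta>0$. Consider two equilibria of one family.

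If $\alpha>0$, apply Lemma 5 on $\operatorname{supp}m$, with $K_i$ given by Proposition 3, $\omega_v=\alpha m_v$ and $c^\pm=\max\{\pm c,0\}$. For $c\ge0$, condition (8) is (5). For $c<0$, it holds because $c^-\sum_v\omega_v=1-\alpha/\beta<1$.

If $\alpha=0$, then $y_i=\beta\,\mathbb E_m(x_i-\bar x)\,m$. If these vectors are not all zero, there are tasks $k,j$ with $y_k\ge0\ge y_j$ and $\mathbb E_mx_k>\mathbb E_mx_j$. But (10) then gives $x_k\le0\le x_j$, a contradiction. Hence all $y_i$ vanish, and (10) gives $x_i=0$.

*Existence.* Fix the transitions. The map
$$(Q_i)_i\mapsto\big(Q_i+\lambda M(Q_i-\bar Q)-\gamma P_iV_i\big)_i$$
sends a tuple to the rewards for which it is an equilibrium. It is continuous and positively homogeneous, and it is injective by uniqueness. By Proposition 2, its image is an open cone containing zero, and hence is the whole space.

*Corollary 1.* The equivalence follows from Theorem 1 and Proposition 3. If two off-diagonal entries of $K$ differ, symmetry gives distinct $u,l,v$ with $K_{uv}>K_{lv}$. Set $y=e_v+\epsilon(e_l-e_u)$, $z=0$ and $z'=Ky$. For any given $\lambda$, Lemma 2(a) applies when $\epsilon$ is small. ∎

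### D. Proof of Theorem 2

(a) Let $k=g^{-1}$. By Lemmas 3 and 4, its Jacobian at every $y$ is $D(y)+c(y)\mathbf 1\mathbf 1^\top$, with $D(y)$ positive diagonal.

For distinct $u,l,v$, the function $k_v$ is therefore invariant under translation along $e_u-e_l$. So is its partial derivative $\partial_uk_v=c$. These directions span $\mathbf 1^\perp$, so $c(y)=h'(\mathbf 1^\top y)$ for a $C^1$ function $h$. The function $k_v(y)-h(\mathbf 1^\top y)$ then depends only on $y_v$, which proves (6).

Lemma 4 also gives $\psi_v'>0$ and
$$h'(\mathbf 1^\top y)\sum_{v\ne u,l}\frac1{\psi_v'(y_v)}\le1.$$
Since $y_u$ is free, the arguments of $h'$ and of these $\psi_v'$ can be chosen independently. If $c^+>0$, taking suprema proves (7) and shows that every $\omega_v$ is finite. If $c^+=0$, then $\psi_v'\ge\partial_vk_v$ is bounded away from zero by the Hessian bound, and (7) is trivial.

(b) Fix the transitions. With $Q_i=Q+k(\eta_i)$, define
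$$H(Q,\eta_1,\dots,\eta_N)=\Big((Q_i+\lambda\eta_i-\gamma P_iV_i)_i,\ \sum_i\eta_i\Big).$$
Equilibria correspond to solutions of $H=((r_i)_i,0)$.

Between two points that differ by $(w,y_1,\dots,y_N)$, the increment of $H$ is
$$\Big((x_i+\lambda y_i-\gamma\tilde P_ix_i)_i,\ \sum_iy_i\Big),\qquad x_i=w+K_iy_i.$$
Here $K_i$ is the Jacobian of $k$ averaged along a segment. The matrix $\tilde P_i$ on $\mathcal X$ is substochastic, because $d_i(s)$ is a convex combination of the entries $x_i(s,\cdot)$.

Let the $\tilde P_i$ range over all substochastic matrices. Let the $K_i$ range over all matrices allowed in Lemma 5 that obey the same two-sided spectral bounds as the Jacobian of $k$. This gives a compact family of linear maps of $(w,y_1,\dots,y_N)$. A vector in the kernel of one of them satisfies (10), so it is zero by Lemma 5.

By compactness, $H$ multiplies distances by at least a fixed positive constant. It is therefore injective with closed image. Its image is also open by Proposition 2, so $H$ is bijective. ∎

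### E. Proof of Theorem 3

Suppose $\varphi$ is entrywise. Then (3) splits into one problem for each entry, with scalar targets $U_i$. Clipping all variables to $[\min_iU_i,\max_iU_i]$ does not increase the objective, so a minimizer exists.

Compare minimizers for targets $U$ and $U'$. The optimality conditions give $x_i+\lambda y_i=U_i'-U_i$ and $\sum_iy_i=0$. Let $i$ maximize $x_i$. If $y_i<0$, then some $y_k>0$, and monotonicity of the scalar derivative gives $x_i<w<x_k$, a contradiction. Hence $\max_ix_i\le\|U'-U\|_\infty$.

The minimum is handled in the same way. Thus the map from targets to personalized tables is single-valued and nonexpansive. Its composition with the Bellman operators is a $\gamma$-contraction.

Now suppose $\varphi$ is not entrywise, and fix $\lambda$. Some component $g_u$ is not a function of $z_u$ alone. At the state of $u$, choose $z,z'$ with $z_u=z_u'$ and $y_u<0$. As $z_u'$ increases, $y_u$ is continuous and nondecreasing. Stop just before it first reaches zero, or, if it never does, at a sufficiently large $z_u'$. In both cases $0<-\lambda y_u<\zeta_u$.

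At another state, some component $g_l$ is nonconstant. Subdividing a segment along which it has a net increase, we can choose $z,z'$ at that state with $y_l>0$ and with $y_l$ and $|\zeta_l|$ arbitrarily small. The choices at the two states do not interact, so Lemma 2(a) applies. ∎

### F. Proof of Theorem 4

We regard a function of the state as a table that is constant across actions. Since $\varphi$ is convex and even, it is minimized at zero.

*Case 1: $\varphi(\Phi)>\varphi(0)$ for some state function $\Phi$.* Take two tasks with zero rewards. In task 1, action 2 stays at the current state. Every other action in either task ends the episode. The zero tables form an equilibrium in which all actions are greedy.

Shape the tasks by $\Phi_1=\Phi$ and $\Phi_2=-\Phi$. If both properties held, the shaped family would have an equilibrium with $Q_i(s,a)=V_i(s)$. Put $Z_i=V_i+\Phi_i$. The Bellman residuals are $\gamma P_iZ_i-Z_i$, and they sum to zero by (1)–(2). Action 1 gives $Z_1+Z_2=0$, and action 2 then gives $\gamma Z_1=0$.

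Hence both residuals vanish, and $g(\pm\Phi-Q)=0$. By evenness, both $\Phi-Q$ and $\Phi+Q$ minimize $\varphi$. So does their midpoint $\Phi$, a contradiction.

*Case 2: $\varphi$ is constant on state functions.* A finite convex function that is constant on a subspace is invariant under translation along it. Hence the entries of $g(z)$ sum to zero at each state.

Choose states $s\ne s'$ and points $z^1,z^2$ such that $g(z^1)$ is nonzero at $s$ and $g(z^2)$ is nonzero at $s'$. One of the three increments
$$g(z^1)-g(0),\qquad g(z^2)-g(0),\qquad g(z^2)-g(z^1)$$
is nonzero at both states. Call it $y=g(z')-g(z)$. It has a negative entry $u$ at $s$ and a negative entry $l$ at $s'$.

Add $2L\mathbf 1$ to $z'$, which leaves $y$ unchanged, and set
$$p=\zeta+L(e_u-e_l),\qquad q=\zeta-L(e_u-e_l).$$
For large $L$, Lemma 2(b) applies, so the first property fails. ∎

### G. Proof of Theorem 5

At each state, (3) maps targets $U_j\in\mathbb R^{\mathcal A}$ to $G(U)_i=\bar U+R(U_i-\bar U)$. Thus
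$$G(U)_i(a)=\sum_{j,b}\kappa^{ia}_{jb}U_j(b),\qquad\kappa^{ia}_{jb}=\frac{\delta_{ab}}N+\Big(\delta_{ij}-\frac1N\Big)R_{ab}.$$
The weights with $b=a$ are nonnegative and sum to one, since $0<R_{aa}\le1$. For each $b\ne a$, the weights sum to zero and have positive mass $(1-1/N)|R_{ab}|$. Each row therefore has positive mass at most $1+\chi$ and negative mass at most $\chi$. Equality holds for an action $a^*$ attaining the maximum in (9).

(a) The iteration has Lipschitz constant at most $\gamma(1+2\chi)$ in the maximum norm, which proves sufficiency.

For necessity, take $2N$ states $s_i^\pm$. Set $U_j(s_i^\pm,b)=\pm\operatorname{sign}\kappa^{ia^*}_{jb}$ and $x=G(U)$, so that $x_j+\lambda y_j=U_j$ has entries in $[-1,1]$. Let every $Q_j$ equal a large constant on action $a^*$ and zero elsewhere, and put $Q_j'=Q_j+x_j$. Then $d_i(s_i^\pm)=\pm(1+2\chi)$. If $\gamma(1+2\chi)\ge1$, Lemma 1 gives two equilibria.

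(b) We first show that if all targets at a state lie in $[t_0,t_1]$, then
$$t_0\le\max_aG(U)_i(a)\le t_1+\chi(t_1-t_0).\tag{11}$$
The upper bound follows from the masses of the weights. If the lower bound failed, the vector $z=G(U)_i-\bar U$ would be entrywise negative, while $\lambda M_0z=U_i-G(U)_i$ would be entrywise positive. This contradicts $z^\top M_0z\ge0$.

Let $|r_i|\le\rho$ and $B_0=\rho/(1-\gamma)$. For $B\ge0$, state values in $[-B_0,B]$ produce targets in $[-B_0,\rho+\gamma B]$. By (11), the new state values lie between $-B_0$ and $(1+\chi)(\rho+\gamma B)+\chi B_0$. If $\gamma(1+\chi)<1$, the box is invariant for large $B$, and Proposition 2 gives an equilibrium.

If $\gamma(1+\chi)\ge1$, take states $s_1,\dots,s_N$. When $\kappa^{ia^*}_{jb}>0$, let action $b$ of task $j$ at $s_i$ pay $1$ and lead to $s_j$ with probability $1/(\gamma(1+\chi))$, ending the episode otherwise. All other actions pay $0$ and end the episode. With $t=\min_jV_j(s_j)$, one iteration gives
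$$V_i^+(s_i)\ge(1+\chi)\Big(1+\frac t{1+\chi}\Big)=t+1+\chi\quad\text{for all }i.$$
Thus $t$ grows without bound, and no equilibrium exists. ∎

### H. Proof of Important Lemmas

*1) Proof of Lemma 1:* Subtracting the two copies of (1) gives $x_i+\lambda y_i=\gamma P_id_i$. A substochastic $P_i$ with this property exists exactly under the stated condition, since its rows can be chosen separately. Given such a $P_i$, define $r_i$ so that the first configuration satisfies (1). The second then does too. Inequality (10) follows from $\min_ax_i(s,a)\le d_i(s)\le\max_ax_i(s,a)$. ∎

*2) Proof of Lemma 2:* For arbitrary $W$ and $w$, take
$$Q=W,\quad Q_{1,2}=W\pm z,\qquad Q'=W+w,\quad Q_{1,2}'=W+w\pm z'.$$
Both configurations satisfy (2), because $g$ is odd. Their increments are $x_{1,2}=w\pm\zeta$ and $y_{1,2}=\pm y$.

(a) Let $w$ equal $2L$ at $u,l$ and $L$ elsewhere. For large $L$, the hypotheses give
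$$0\le x_1+\lambda y<x_1(u),\qquad0\le x_2-\lambda y<x_2(l).$$
Let $W$ be a large multiple of $e_u+e_l$. Then $u$ is greedy for $Q_1$ and $l$ is greedy for $Q_2$. This uses $z_u\ge z_l$ if they share a state. Consequently $\max d_1\ge x_1(u)$ and $\max d_2\ge x_2(l)$.

(b) Let $w=p-\zeta$, so that $x_1=p$ and $x_2=-q$. Then
$$0\le x_1+\lambda y<p_u,\qquad-q_l<x_2-\lambda y\le0.$$
Let $W$ be large at $u,l$, with $W_u-W_l=z_l-z_u$, and zero elsewhere. Then $u$ is greedy for $Q_1$. Also $l$ is greedy for $Q_2'$: if the two entries share a state, we have
$$Q_2'(l)-Q_2'(u)=2(z_u-z_l)-(q_l-q_u)\ge0.$$
Consequently $\max d_1\ge p_u$ and $\min d_2\le-q_l$.

In both cases Lemma 1 applies for $\gamma$ near one. The equilibria differ because $x_1(u)>0$. ∎

*3) Proof of Lemma 3:* An obstruction consists of strict inequalities, so it persists at nearby points. Since the Jacobian of $g$ is even, we may assume that it occurs at a point $z$ with $z_u>z_l$. For $z'=z+t\zeta$, the increments are $t\zeta$ and $ty+o(t)$.

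For (A), choose $\lambda$ small and then $t>0$ small, and apply Lemma 2(a).

For (B), define
$$p_u=2\zeta_u-\epsilon,\qquad p_l=\epsilon,\qquad p_v=\frac{2\zeta_v\zeta_u}{\zeta_u+\zeta_l}\quad(v\ne u,l),$$
and $q=2\zeta-p$. For small $\epsilon>0$, both vectors are positive, $p$ has its unique maximum at $u$, and $q$ has its unique maximum at $l$. Since $y_u,y_l<0$, a small $\lambda$ gives $0<p+\lambda y<p_u$ and $0<q+\lambda y<q_l$. For small $t>0$, Lemma 2(b) applies with $tp$ and $tq$. ∎

*4) Proof of Lemma 4:* An obstruction on $\mathcal X_0$ extends to $\mathcal X$ by setting $\zeta_v=\zeta_u$ elsewhere. We may therefore assume $\mathcal X_0=\mathcal X$. Write $M_u$ for a column of $M$. Since (A) is absent, Proposition 1 gives, for each pair $u\ne l$, numbers $a,b,t\ge0$, not all zero, with
$$aM_u-bM_l=t(e_u-e_l).\tag{12}$$

Suppose $t=0$ for some pair $u,l$. The columns are nonzero, so $M_u=\tau M_l$ with $\tau>0$. By symmetry, every vector in the range of $M$ has its $u$-entry equal to $\tau$ times its $l$-entry. Thus $e_v-e_u$ is not in the range for any $v\ne u,l$, and (12) for the pair $v,u$ also has $t=0$. All columns are then positive multiples of one another, which is the first alternative.

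Otherwise, the range contains $\mathbf 1^\perp$. If $M$ were singular, we would have $M\mathbf 1=0$. Choose $y\perp\mathbf 1$ with two negative entries, solve $M\zeta=y$, and add a large constant to $\zeta$. This gives (B), so $M$ must be invertible.

Let $K=M^{-1}$. By (12), $K(e_u-e_l)=(ae_u-be_l)/t$. Hence $K_{vu}=K_{vl}$ for all distinct $u,l,v$, and $K_{uu}\ge K_{ul}$. By symmetry, $K=D+c\mathbf 1\mathbf 1^\top$ with $D$ nonnegative diagonal. If $c\le0$, then $D_v\ge K_{vv}>0$, and we are done.

Suppose $c>0$ and the second alternative fails. There are two cases.

- Some $D_v=0$. Choose distinct $u,l\ne v$ and $y=e_v$. Then $\zeta=Ky=c\mathbf 1$.
- $D$ is positive and $\sigma=c\sum_{v\ne u,l}D_v^{-1}>1$ for some $u\ne l$. Set $y_u=y_l=0$, and $y_v=1/D_v$ elsewhere. Then $\zeta=Ky$ equals $\sigma$ at $u,l$ and $1+\sigma$ elsewhere.

In both cases, every entry of $\zeta$ lies strictly between $0$ and $\zeta_u+\zeta_l$. Lowering $y_u$ and $y_l$ slightly gives (B), a contradiction. ∎

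*5) Proof of Lemma 5:* Let
$$\mathcal I_+=\{i:\max x_i>0\},\qquad\mathcal I_-=\{i:\min x_i<0\}.$$
A task outside both sets has $x_i=0$, and then $y_i=0$ by (10). Suppose the conclusion is false. After reversing all signs if necessary, $\mathcal I_+$ is nonempty.

Choose distinct $u,l\in\mathcal X_0$ that respectively maximize and minimize $w$ on $\mathcal X_0$. On $\mathcal X_0$, write
$$x_i=\xi_i+b_i\mathbf 1,\qquad\xi_i=w+D_iy_i,\qquad b_i=c_i\mathbf 1^\top y_i.$$

For $i\in\mathcal I_+$, inequality (10) shows that $y_i$ is negative at any maximizer of $x_i$. That entry lies in $\mathcal X_0$ and also maximizes $\xi_i$. Hence $\xi_i<w_u$ throughout $\mathcal X_0$, and in particular $y_i(u)<0$. Symmetrically, $i\in\mathcal I_-$ implies $\xi_i>w_l$ and $y_i(l)>0$.

Since $\sum_iy_i(u)=0$, some task $k$ has $y_k(u)>0$. It must lie in $\mathcal I_-\setminus\mathcal I_+$, so $y_k(l)>0$. In turn, some task $j$ has $y_j(l)<0$, and it lies in $\mathcal I_+\setminus\mathcal I_-$. Thus
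$$x_j\ge0,\quad y_j(u),y_j(l)<0,\qquad x_k\le0,\quad y_k(u),y_k(l)>0.$$

We claim that
$$-w_l<c^+\sum_{v\ne u,l}\omega_v(w_u-w_v)+c^-\sum_v\omega_v(w_v-w_l).\tag{13}$$
Both sums are nonnegative. Put $\delta=w_l+b_j$, which is positive because $x_j(l)\ge0$ and $y_j(l)<0$.

If $c_j\ge0$, then $\xi_j<w_u$ gives $y_j(v)\le\omega_v(w_u-w_v)$. Dropping the negative terms at $u$ and $l$, we obtain
$$-w_l<b_j\le c^+\sum_{v\ne u,l}\omega_v(w_u-w_v).$$

If $c_j<0$, then $x_j\ge0$ gives $-y_j(v)\le(w_v-w_l+\delta)/D_{j,v}$. Positive definiteness and Proposition 3 give $|c_j|\sum_vD_{j,v}^{-1}<1$. Therefore
$$\delta-w_l=b_j<c^-\sum_v\omega_v(w_v-w_l)+\delta.$$

This proves (13). The same argument for task $k$, with signs reversed, gives
$$w_u<c^+\sum_{v\ne u,l}\omega_v(w_v-w_l)+c^-\sum_v\omega_v(w_u-w_v).$$
Adding this to (13) and using (8) yields $w_u-w_l<w_u-w_l$, a contradiction. ∎
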